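# Optimal rates of convergence in Suzuki's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the speed of convergence in a lemma of Tomonari Suzuki on averaged sequences, for which Bruno Dinis and Pedro Pinto obtained a rate of metastability. In general normed spaces the worst-case residual decays like $1/\ln n$, and we find the sharp constant. In $L_p$, for every $1<p<\infty$, it decays like $n^{-1/2}$, and no space of dimension at least two does better. For normed planes invariant under a quarter-turn we give a formula for the rate, up to constant factors, in terms of polygonal approximation of the unit ball. Every exponent in $(0,1/2]$ occurs. We also show that the exponential rate of asymptotic regularity for directionally nonexpansive maps cannot be made subexponential, even for piecewise affine maps in dimension four.

## 1 Introduction

Many convergence proofs for Halpern-type iterations rely on a lemma of Tomonari Suzuki [14]. It concerns bounded sequences in a normed space such that
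$$z_{n+1}=\alpha_nw_n+(1-\alpha_n)z_n,\qquad \limsup\big(\|w_{n+1}-w_n\|-\|z_{n+1}-z_n\|\big)\le0, \tag{S}$$
with $(\alpha_n)$ bounded away from $0$ and $1$, and concludes that $\|w_n-z_n\|\to0$. For instance, Yonghong Yao and Muhammad Aslam Noor [17] use it to prove the strong convergence of the multi-parameter proximal point algorithm
$$z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_n\mathsf J_{c_n}(z_n)+e_n. \tag{mPPA}$$
In their analysis of that proof, Bruno Dinis and Pedro Pinto [5] extract a rate of metastability for Suzuki's lemma. We ask how fast the convergence in the lemma really is, and how the answer depends on the space.

The closest earlier work treats the error-free condition $\|w_{n+1}-w_n\|\le\|z_{n+1}-z_n\|$, going back to Shiro Ishikawa [7] and to Kazimierz Goebel and William Kirk [6]. This condition holds for the Krasnosel'skiĭ–Mann iteration of a directionally nonexpansive map [9], with $w_n=Tz_n$. For such maps Ulrich Kohlenbach and Laurenţiu Leuştean [11], extending [10], obtained an exponential rate, that is, a residual of order at most $1/\ln n$. For nonexpansive maps the residual is $O(n^{-1/2})$ in every normed space [1, 4], but the proofs compare all pairs of iterates, while (S) compares only consecutive ones.

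Let $\rho_X(n,\varepsilon)$ be the largest residual possible in the space $X$ after $n$ steps, with errors at most $\varepsilon$ and diameter at most $1$ (Definition 2). Put $M=\min\{n,1/\varepsilon\}$. We prove the following.

| Space | Size of $\rho_X(n,\varepsilon)$ |
|---|---|
| arbitrary | at most of order $1/\ln M$ |
| $c_0$, with $\alpha_n\equiv\alpha$ (the worst case) | $\sim\dfrac{-\ln(1-\alpha)}{\alpha\ln M}$ |
| $\ell_\infty^2$, or any non-reflexive Banach space | $\asymp1/\ln M$ |
| $L_p$, $1<p<\infty$, of dimension at least two | $\asymp n^{-1/2}+\varepsilon^{1/3}$ |

The intermediate behaviour is described by our main result, Theorem 14. Let $X$ be a normed plane invariant under a quarter-turn. Let $V_X(t)$ be the least number of vertices of a polygon inscribed in the unit circle and containing the ball of radius $1-t$. Then
$$\rho_X(n,0)\asymp\left(\int_{1/n}^1V_X(t)\,\frac{dt}{t}\right)^{-1}, \tag{$\star$}$$
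with constants independent of the plane. Finally, Theorem 16 gives a single directionally nonexpansive map, with Lipschitz constant as close to $1$ as desired, whose residual is of order $1/\ln n$ for all $n$. Thus the bounds of [1, 4] do not extend to this class.

Our general upper bound is a perturbed form of the Goebel–Kirk argument. To our knowledge, the matching lower bounds, the polynomial rates under uniform smoothness and the formula $(\star)$ are new. The proof of $(\star)$ uses the Funk metric of the unit ball [12]. Polygonal approximation was related to the growth of the associated Hilbert geometry, at the level of exponents, by Constantin Vernicos [16]. We need a comparison up to constant factors (Proposition 9).

Section 2 fixes the setting. Section 3 develops a tool for upper bounds, a tool for lower bounds and the plane geometry that connects them. The rates are computed in Section 4, and Section 5 discusses their scope.

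## 2 Preliminaries

Throughout, $X$ is a nonzero real normed space with unit ball $B_X$ and unit sphere $S_X$. A functional $f\in S_{X^*}$ *norms* $x$ if $f(x)=\|x\|$. For $q\ge2$, we call $X$ *$q$-convex with constant $K$* if
$$\|x-y\|\le K\big(1-\tfrac12\|x+y\|\big)^{1/q}\qquad(x,y\in S_X).$$
The space is *uniformly non-square* if $\sup_{x,y\in S_X}\min\{\|x+y\|,\|x-y\|\}<2$. We use the following known facts.

- **(F1)** Hilbert spaces and the spaces $L_p$, $1<p\le2$, are $2$-convex [2].
- **(F2)** A uniformly non-square Banach space is superreflexive [8]. A superreflexive space has an equivalent $q$-convex norm for some $q$ [13].
- **(F3)** The unit circle of a normed plane has length at most $8$ in its own norm [15].
- **(F4)** For every normed plane, $V_X(t)\le Ct^{-1/2}$ with $C$ absolute. This is the planar case of [3], applied with $B_X$ in John position.

### 2.1 A lemma by Suzuki

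**Lemma 1** ([14, Lemma 2.2]). *If $(z_n),(w_n)$ are bounded sequences in a Banach space satisfying* (S)*, with $(\alpha_n)\subset[0,1]$ and $0<\liminf\alpha_n\le\limsup\alpha_n<1$, then $\|w_n-z_n\|\to0$.*

Fix an integer $a\ge2$ and an arbitrary sequence $(\alpha_i)\subset[1/a,1-1/a]$. Write $\beta_i=1-\alpha_i$. Unless otherwise stated, the constants in $\lesssim,\gtrsim,\asymp$ depend only on $a$. We take $n\ge2$, $0\le\varepsilon\le1/2$ and $M=\min\{n,1/\varepsilon\}$.

**Definition 2.** An *$\varepsilon$-orbit of length $n$* is a sequence $(z_i,w_i)_{i=0}^n$ such that, for $i<n$,
$$z_{i+1}=\alpha_iw_i+\beta_iz_i,\qquad\|w_{i+1}-w_i\|\le\|z_{i+1}-z_i\|+\varepsilon.$$
We denote by $\rho_X(n,\varepsilon)$ the supremum of $\|w_n-z_n\|$ over such orbits in $X$ for which the set of all $z_i$ and $w_i$ has diameter at most $1$.

For an orbit we write
$$v_i=w_i-z_i,\qquad d_i=\|v_i\|,\qquad\ell_i=d_i-d_{i+1}+\varepsilon.$$

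**Lemma 3.** *We have $\ell_i\ge0$. Moreover, for every $f\in B_{X^*}$,*
$$\beta_i\big(d_i-f(v_i)\big)\le d_{i+1}-f(v_{i+1})+\ell_i, \tag{1}$$
*with equality if $f(w_{i+1}-w_i)=\alpha_id_i+\varepsilon$.*

*Proof.* We have $v_{i+1}=\beta_iv_i+(w_{i+1}-w_i)$ and $\|w_{i+1}-w_i\|\le\alpha_id_i+\varepsilon$. Hence $d_{i+1}\le d_i+\varepsilon$. The right side of (1) minus the left side equals $\alpha_id_i+\varepsilon-f(w_{i+1}-w_i)\ge0$. ∎

## 3 Turning around the unit sphere

Since $z_{i+1}-z_i=\alpha_iv_i$, a bounded orbit can keep a large residual only if the direction of $v_i$ keeps changing. By (1), such changes are paid for by the losses $\ell_i$. This section quantifies that exchange.

### 3.1 The cost of a turn

**Definition 4.** A *turn* consists of vectors $x_0,\dots,x_m\in S_X$ whose convex hull contains a vector of norm less than $1/2$, together with numbers $\theta_i\ge0$ such that
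$$1-f(x_i)\le2a\big(1-f(x_{i+1})+\theta_i\big)\qquad(i<m,\ f\in B_{X^*}). \tag{2}$$
Its *$\eta$-cost* is $\sum_{i<m}(1+\theta_i/\eta)$.

**Proposition 5.** *Let $1/n\le\eta\le1$ and $0<\Theta\le1/\eta$. If every turn in $X$ has $\eta$-cost at least $\Theta$, then*
$$\rho_X(n,\varepsilon)\le\max\{54a/\Theta,\ 4\varepsilon/\eta\}.$$

*Proof.* Suppose that $\delta=d_n$ exceeds both numbers, for an orbit of diameter at most $1$. Consider an index $j$ with $d_j\ge\delta$, and put $m=m(j)=\lceil5a/d_j\rceil$. Since $d_j\le1$,
$$m\le6a/d_j<\Theta/9,\qquad m\varepsilon\le\eta\Theta d_j/36\le d_j/36.$$
We claim that, if $k=j-m\ge0$, then
$$d_k\ge(1+\eta\Theta/3)\,d_j. \tag{3}$$

For $k\le i\le j$ we have $d_i\ge d_j-m\varepsilon\ge d_j/2\ge\varepsilon$. In particular $d_{i+1}\le2d_i$ for $k\le i<j$. Dividing (1) by $\beta_id_i$ shows that $x_i=v_i/d_i$ and $\theta_i=\ell_i/d_i$ satisfy (2). Also,
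$$\Big\|\sum_{i=k}^{j-1}\alpha_id_ix_i\Big\|=\|z_j-z_k\|\le1,\qquad\sum_{i=k}^{j-1}\alpha_id_i\ge\frac{md_j}{2a}\ge\frac52.$$
Thus $x_k,\dots,x_j$ is a turn, and
$$\Theta\le m+\frac{2}{\eta d_j}(d_k-d_j+m\varepsilon).$$
It follows that $d_k-d_j\ge(\frac49-\frac1{36})\eta\Theta d_j$, which proves (3).

Now start from $j=n$ and repeatedly replace $j$ by $j-m(j)$. By (3), the numbers subtracted add up to at most
$$\frac{6a}{\delta}\sum_{s\ge0}(1+\eta\Theta/3)^{-s}\le\frac{24a}{\delta\eta\Theta}<\frac1\eta\le n.$$
We obtain an infinite decreasing sequence of positive integers, a contradiction. ∎

### 3.2 Slow orbits

**Lemma 6.** *Let $0<r<1$ and $(x_i)\subset B_X$. Suppose that $\|rx_{i+1}-\beta_ix_i\|\le\alpha_i\|x_i\|$ for all $i$, and that $\|\sum_{i=k}^j\alpha_ix_i\|\le W$ for all $k\le j$. Then*
$$\rho_X(n,\varepsilon)\ge\frac{r^n\|x_n\|}{W+2}\qquad\text{and}\qquad\rho_X(n,\varepsilon)\ge\|x_n\|\min\Big\{\frac1{W+2},\frac{\varepsilon}{1-r}\Big\}.$$

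*Proof.* Given $(v_i)$, set $z_j=\sum_{i<j}\alpha_iv_i$ and $w_j=z_j+v_j$. Then $w_{i+1}-w_i=v_{i+1}-\beta_iv_i$.

The choice $v_i=r^ix_i/(W+2)$ gives a $0$-orbit. By Abel summation, $\|\sum_{i=k}^j\alpha_ir^ix_i\|\le W$, so its diameter is at most $1$.

The choice $v_i=\delta x_i$, with $\delta$ the displayed minimum, gives errors at most $\delta(1-r)\le\varepsilon$ and diameter at most $\delta(W+2)\le1$. ∎

### 3.3 The Funk length of the unit circle

In this subsection $X$ is a plane. The *sag* of a closed arc $I\subset S_X$ is
$$\sigma(I)=\min_{f\in B_{X^*}}\max_{u\in I}\big(1-f(u)\big).$$
It is monotone in $I$, continuous in the endpoints, and at most $\operatorname{diam}I$. If $\sigma(I)<1$, then $I$ is the radial projection of its chord, and by separation $1-\sigma(I)$ is the least norm on that chord. Hence, for $0<t<1$, the number $V_X(t)$ is the least number of arcs of sag at most $t$ into which $S_X$ can be cut. Define
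$$L_X(\eta)=\int_\eta^1V_X(t)\,\frac{dt}{t}\qquad(0<\eta\le1/2).$$
Since $V_X\ge3$, we have $L_X\ge2$.

The Funk metric of $(1+t)B_X$, for $t>0$, is given in the interior of this ball by
$$F_t(u,\xi)=\max_{f\in B_{X^*}}\frac{f(\xi)}{1+t-f(u)},\qquad D_t(x,y)=\max_{f\in B_{X^*}}\ln\frac{1+t-f(x)}{1+t-f(y)}.$$
The length of an oriented Lipschitz path $\gamma$ is $\Lambda_t(\gamma)=\int F_t(\gamma,\gamma')$.

Differentiating $\ln(1+t-f(\gamma))$ shows that a path from $x$ to $y$ has length at least $D_t(x,y)$. Equality holds for the segment, because a functional norming the point where the ray from $x$ through $y$ leaves $(1+t)B_X$ is maximizing all along it. For $s\le t$ and $u,x,y\in B_X$, the definitions give
$$F_t(u,\xi)\le F_s(u,\xi)\le\tfrac tsF_t(u,\xi),\qquad F_t(u,\xi)\le\tfrac{\|\xi\|}t,\qquad D_s(x,y)\le D_t(x,y)+\ln\tfrac ts. \tag{4}$$
In particular $\Lambda_t(S_X)\le8/t$, by (F3).

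**Lemma 7.** *If $I$ is an arc from $x$ to $y$ and $4\sigma(I)\le t\le1$, then $\Lambda_t(I)\le D_{t/2}(x,y)+1$.*

*Proof.* Parametrize the chord affinely by $c$, and the arc by $u=c/\|c\|$. Then $u'=c'/\|c\|-(\ln\|c\|)'u$ almost everywhere. Also $(1+t)\|c\|\ge(1+t)(1-t/4)\ge1+t/2$. Therefore
$$F_t(u,u')\le F_{t/2}(c,c')+|(\ln\|c\|)'|/t.$$
The function $\|c\|$ is convex with values in $[1-t/4,1]$. So $\ln\|c\|$ has variation at most $-2\ln(1-t/4)\le t$. Integration gives the result. ∎

The next lemma says that a curved arc either splits into two curved arcs or contains a corner, and that a corner contributes to the length at its own scale.

**Lemma 8.** *Let $0<t\le1$, $s=t/128$, and let $I$ be an oriented arc with $\sigma(I)\ge t$. Then either $I$ can be cut into two arcs of sag at least $s$, or $\Lambda_s(I)-\Lambda_t(I)\ge1$.*

*Proof.* Cut $I$ at a point $y$ into consecutive arcs $I_1,I_2$ with $\sigma(I_1)=s$. We may assume that $\sigma(I_2)<s$. Choose $f,g\in B_{X^*}$ with $1-g\le s$ on $I_1$ and $1-f\le s$ on $I_2$. Since $\sigma(I)\ge t$, there are $x\in I_1$ and $z\in I_2$ with $1-f(x)=1-g(z)=t$.

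Put $A=y-x$ and $Z=z-y$. The numbers $f(A)$ and $-g(Z)$ lie in $[t-s,t]$, while $|g(A)|,|f(Z)|\le s$. Consequently the functional $\omega=g(y)f-f(y)g$ satisfies
$$\omega(y)=0,\qquad\omega(A),\,\omega(Z)\in[t-3s,\,t+s].$$
As $X$ is a plane, $A=\lambda Z+\mu y$ with $\lambda=\omega(A)/\omega(Z)\in(0,2]$. Applying $f$ gives $|\mu|\le(t+2s)/(1-s)\le2t$. For every $h\in B_{X^*}$ we then have $h(A)\le2(1-h(y))+2t$, and so
$$1+t/2-h(x)\le5\big(1+t/2-h(y)\big).$$
Let $I'\subset I_1$ be the arc from $x$ to $y$. Lemma 7 gives $\Lambda_t(I')\le\ln5+1$. On the other hand, using $f$,
$$\Lambda_s(I')\ge D_s(x,y)\ge\ln\frac{s+t}{2s}\ge\ln64>\ln5+2.$$
On the rest of $I$ we use $F_s\ge F_t$. ∎

**Proposition 9.** *For either orientation of $S_X$ and all $0<\eta\le1/2$, we have $\Lambda_\eta(S_X)\asymp L_X(\eta)$, with absolute constants.*

*Proof.* Write $\Lambda_t=\Lambda_t(S_X)$. For $t\le1$, cut $S_X$ into $V_X(t/4)$ arcs of sag at most $t/4$. By Lemma 7 and (4), each such arc $I$, from $x$ to $y$, satisfies
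$$\Lambda_t(I)\le D_{2t}(x,y)+\ln4+1\le\Lambda_{2t}(I)+3.$$
Hence
$$\Lambda_t\le\Lambda_{2t}+3V_X(t/4)\le\Lambda_{2t}+5\int_{t/8}^{t/4}V_X(s)\,\frac{ds}s.$$
Sum over those $t=8\eta,16\eta,\dots$ which are at most $1$. This gives $\Lambda_\eta\le8\Lambda_{8\eta}\le8(8+5L_X(\eta))\lesssim L_X(\eta)$.

Conversely, let $t_k=128^{-k}$ for $k\ge1$. Let $p_k$ be the largest number of arcs with disjoint interiors and sag at least $t_k$. Cutting off successive arcs of sag exactly $t_k$ shows that $V_X(t_k)\le p_k+1\le2p_k$.

Suppose that an arc of sag at least $t$ ends at $y$, and let $f$ norm $y$. The arc contains a point $x$ with $1-f(x)\ge t$, so its $\Lambda_t$-length is at least $D_t(x,y)\ge\ln2$. Thus $p_k\le\Lambda_{t_k}/\ln2$.

Apply Lemma 8 to a family attaining $p_k$. At most $\Lambda_{t_{k+1}}-\Lambda_{t_k}$ of its arcs fail to split, so
$$p_{k+1}\ge2p_k-(\Lambda_{t_{k+1}}-\Lambda_{t_k}).$$
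Let $m$ be least with $t_m\le\eta$. Summing over $k<m$ yields $\sum_{k\le m}p_k\le2p_m+\Lambda_{t_m}\le4\Lambda_{t_m}$. Therefore
$$L_X(\eta)\le\ln128\sum_{k=1}^mV_X(t_k)\lesssim\Lambda_{t_m}\le128\Lambda_\eta.\qquad∎$$

## 4 Quantitative analysis

### 4.1 General normed spaces

**Theorem 10.**

(i) *If $0<\underline\alpha\le\alpha_i\le\overline\alpha<1$ for all $i$, then for every integer $1\le m\le n$,*
$$\rho_X(n,\varepsilon)\le\frac1{m\underline\alpha}+\frac{2}{\underline\alpha(1-\overline\alpha)^m}\Big(\varepsilon+\frac1n\Big).$$
*In particular $\rho_X(n,\varepsilon)\lesssim1/\ln M$.*

(ii) *If $\alpha_i\equiv\alpha$, then as $M\to\infty$,*
$$\sup_X\rho_X(n,\varepsilon)\sim\rho_{c_0}(n,\varepsilon)\sim\frac{-\ln(1-\alpha)}{\alpha\ln M}.$$

*Proof.* (i) Put $A=m\underline\alpha$ and $Q=(1-\overline\alpha)^{-m}$. Consider indices $k$ and $j=k+m$ of an orbit of diameter at most $1$. Let $f$ norm $v_j$, and set
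$$\lambda=\sum_{i=k}^{j-1}\ell_i=d_k-d_j+m\varepsilon,\qquad\Pi_i=\prod_{l=i}^{j-1}\beta_l^{-1}.$$
Backward induction in (1) gives $d_i-f(v_i)\le\lambda\Pi_i$ for $k\le i\le j$. Moreover $d_i\ge d_j-m\varepsilon$. Summing over $k\le i<j$, we also have $\sum\alpha_i\le\sum\alpha_i\Pi_i=\Pi_k-1\le Q$. Hence
$$1\ge f(z_j-z_k)=\sum\alpha_if(v_i)\ge Ad_j-Q(d_k-d_j+2m\varepsilon).$$
With $E=(1+2mQ\varepsilon)/A$, this says that $d_j-E\le(1+A/Q)^{-1}(d_k-E)$. Apply it to the last $h=\lfloor n/m\rfloor\ge n/(2m)$ blocks of length $m$. We get
$$d_n\le E+(1+A/Q)^{-h}\le E+\frac{2mQ}{An},$$
which is the stated bound. For the last assertion take $\underline\alpha=1-\overline\alpha=1/a$ and $m=\lfloor\frac12\log_aM\rfloor$. If this integer is zero, use $\rho_X\le1$.

(ii) Write $\beta=1-\alpha$. The upper bound follows from (i) with $m=\lfloor\ln(M/\ln^2M)/\ln(1/\beta)\rfloor$.

For the lower bound, let $M$ be large, $r=1-1/(M\ln M)$ and $b=\beta/r$. Let $m$ be least with $2b^m\le1-r$, so that $m\sim\ln M/\ln(1/\beta)$. In $\ell_\infty^m\subset c_0$ define
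$$x=(1-2b^j)_{j=1}^m,\qquad U(\xi_1,\dots,\xi_m)=(\xi_2,\dots,\xi_m,-\xi_1).$$
Then $r\le\|x\|\le1$. All coordinates of $Ux-bx$ equal $1-b$, except the last, which equals $-(1-b)+2b^{m+1}$. Thus
$$\|rUx-\beta x\|=r(1-b)=r-\beta\le\alpha r\le\alpha\|x\|.$$
Put $x_i=U^ix$. The map $U$ is an isometry and $x_{i+m}=-x_i$, so any sum of consecutive $x_i$ has norm at most $m$. Lemma 6 applies with $W=\alpha m$. If $M=n$, then $r^n\to1$. If $M=1/\varepsilon$, then $\varepsilon/(1-r)=\ln M\ge1$. In both cases $\rho_{c_0}(n,\varepsilon)\ge(1-o(1))/(\alpha m)$. ∎

### 4.2 Uniformly convex and uniformly smooth spaces

A turn must move both the vectors and their norming functionals. It is therefore enough to have convexity in either the space or its dual.

**Theorem 11.** *If $X$ or $X^*$ is $q$-convex with constant $K$, then*
$$\rho_X(n,\varepsilon)\lesssim K\big(n^{-1/q}+\varepsilon^{1/(q+1)}\big).$$

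*Proof.* Consider a turn, and let $f_i$ norm $x_i$. By (2), $f_{i+1}(x_i)\ge1-2a\theta_i$. Hence both $\|x_i+x_{i+1}\|$ and $\|f_i+f_{i+1}\|$ are at least $2-2a\theta_i$. By the definition of a turn, $f_0(x_j)<1/2$ for some $j$. Hence both $\|x_j-x_0\|$ and $\|f_j-f_0\|$ exceed $1/2$.

Use the sequence $(x_i)$ if $X$ is $q$-convex, and $(f_i)$ otherwise. For every $\eta>0$ we obtain
$$\frac12\le K\sum_i(a\theta_i)^{1/q}\le K(a\eta)^{1/q}\sum_i(1+\theta_i/\eta).$$
Now apply Proposition 5 with $\eta=\max\{1/n,\varepsilon^{q/(q+1)}\}$ and $\Theta=\min\{1/\eta,(2K)^{-1}(a\eta)^{-1/q}\}$, noting that $K\ge2$. ∎

The next statement has the hypotheses of [5, Lemma 26], and replaces its rate of metastability by a rate of convergence.

**Corollary 12.** *Let $N\ge1$ be an integer, $\|z_n\|,\|w_n\|\le N$ and $z_{n+1}=\alpha_nw_n+(1-\alpha_n)z_n$, where $\alpha_n\in[1/a,1-1/a]$ for $n\ge a$. Suppose that*
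$$\forall k\ \forall n\ge\nu(k)\quad\|w_{n+1}-w_n\|-\|z_{n+1}-z_n\|\le\tfrac1{k+1}.$$
*Then $\|w_n-z_n\|\le\frac1{k+1}$ for all $n\ge\chi(k)$, where*
$$\chi(k)=\max\{a,\nu(r)\}+r,\qquad r=3ma^m,\qquad m=4aN(k+1).$$
*If $X$ or $X^*$ is $q$-convex with constant $K$, one may instead take*
$$\chi(k)=\max\{a,\nu((k+1)r)\}+r,\qquad r=\lceil CN^q(k+1)^q\rceil,$$
*with $C$ depending only on $a,q,K$.*

*Proof.* Divide the terms with indices $n-r,\dots,n$ by $2N$. They form an orbit of length $r$ and diameter at most $1$, for the shifted parameters. In the first case its errors are at most $1/(2Nr)$, and Theorem 10(i) gives
$$\|w_n-z_n\|\le\frac{2aN}m+\frac{6Na^{m+1}}r=\frac1{k+1}.$$
In the second case its errors are at most $1/(2N(k+1)r)$, and we apply Theorem 11. ∎

**Remark 13.** For (mPPA), explicit $N$ and $\nu$ are computed in [5, Lemma 18 and Remark 27]. In [5, Corollary 22], full rates for $\|z_{n+1}-z_n\|$ and $\|\mathsf J_{c_n}(z_n)-z_n\|$ are derived under the extra assumption that $\|w_n-z_n\|$ has a rate of convergence $\chi$. Corollary 12, with $q=2$, supplies this rate.

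### 4.3 Normed planes

A *quarter-turn* of a normed plane is a linear isometry $R$ with $R^2=-\mathrm{Id}$.

**Theorem 14.** *Let $X$ be a normed plane, and put*
$$\Phi_X(n,\varepsilon)=\min_{1/n\le\eta\le1/2}\Big(\frac1{L_X(\eta)}+\frac\varepsilon\eta\Big).$$
*Then $\rho_X(n,\varepsilon)\gtrsim\Phi_X(n,\varepsilon)$. If $X$ has a quarter-turn, then $\rho_X(n,\varepsilon)\asymp\Phi_X(n,\varepsilon)$.*

*Proof. Lower bound.* Let $0<\eta\le1/2$, and put $\tau=\eta/(2a)$, $\kappa=1/(4a)$ and $r=1-2\tau$. Parametrize $S_X$ periodically by $\gamma$ so that
$$F_\tau(\gamma,\gamma')+F_\tau(\gamma,-\gamma')=\kappa\quad\text{almost everywhere.}$$
By central symmetry $\gamma(s+W)=-\gamma(s)$, where $W$ is half the period. By (4) and Proposition 9, applied to both orientations, $W\lesssim L_X(\eta)$. For each $f\in B_{X^*}$, the function $\ln(1+\tau-f(\gamma))$ is $\kappa$-Lipschitz.

Set $s_i=\sum_{l<i}\alpha_l$ and
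$$x_i=\frac1{\alpha_i}\int_{s_i}^{s_{i+1}}\gamma(s)\,ds\in B_X.$$
Every sum of consecutive vectors $\alpha_ix_i$ is an integral of $\gamma$ over an interval, so it has norm at most $W$. If $f$ norms $\gamma(s_i)$, then $1+\tau-f(x_i)\le e^\kappa\tau\le2\tau$. Hence $\|x_i\|\ge1-\tau$.

Next, $s_{i+2}-s_i\le2$ and $re^{-2\kappa}\ge(1-\frac1{2a})^2\ge\beta_i$. So for every $f\in B_{X^*}$,
$$r\big(1+\tau-f(x_{i+1})\big)\ge\beta_i\big(1+\tau-f(x_i)\big).$$
Consequently
$$\|rx_{i+1}-\beta_ix_i\|\le(\alpha_i-2\tau)(1+\tau)\le\alpha_i(1-\tau)\le\alpha_i\|x_i\|.$$
Lemma 6 applies. Since $r^n\ge1/2$ when $\eta=1/n$, it gives
$$\rho_X(n,\varepsilon)\gtrsim\frac1{L_X(1/n)},\qquad\rho_X(n,\varepsilon)\gtrsim\min\Big\{\frac1{L_X(\eta)},\frac\varepsilon\eta\Big\}\quad(0<\eta\le1/2). \tag{5}$$

Compare the continuous functions $1/L_X(\eta)$ and $\varepsilon/\eta$ on $[1/n,1/2]$. If they agree at some point, use the second estimate in (5) there. If the former is always larger, use the first estimate. If the latter is always larger, the second estimate gives $\rho_X\gtrsim1/L_X(1/2)\gtrsim1$, while $\Phi_X\le2$. This proves the lower bound.

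*Upper bound.* Let $R$ be a quarter-turn, and consider a turn $x_0,\dots,x_m$. Join $x_i$ to $x_{i+1}$ by the radial projection $I_i$ of their chord, or by a half-circle if they are antipodal. Put $t=\eta+8a\theta_i$.

Suppose that $t\le1$. Applying (2) to a functional norming $x_{i+1}$ gives $\sigma(I_i)\le2a\theta_i\le t/4$. Applying it to all functionals gives $D_{t/2}(x_i,x_{i+1})\le\ln(2a)$. By Lemma 7, $\Lambda_t(I_i)\le1+\ln(2a)$. If $t>1$, then $\Lambda_t(I_i)\le8$. In both cases (4) yields
$$\Lambda_\eta(I_i)\lesssim t/\eta\lesssim1+\theta_i/\eta. \tag{6}$$

Call the shorter arc between $x\in S_X$ and $Rx$ a *quarter*. A point of its convex hull has the form $y=\lambda x+\mu Rx$, with $\lambda,\mu\ge0$ and $\lambda+\mu\ge1$. Since $\lambda y-\mu Ry=(\lambda^2+\mu^2)x$,
$$\|y\|\ge\frac{\lambda^2+\mu^2}{\lambda+\mu}\ge\frac12.$$
So the path formed by the $I_i$ is not contained in any quarter. Lifting it to the universal cover of $S_X$, we see that it crosses some quarter from one end to the other.

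The map $R$ preserves orientation and Funk length, so that quarter has length $\frac14\Lambda_\eta(S_X)$ in the direction of crossing. By (6) and Proposition 9, every turn therefore has $\eta$-cost at least $\Theta=cL_X(\eta)$, for some $c=c(a)>0$. Since $L_X(\eta)\lesssim1/\eta$, we can decrease $c$ so that $\Theta\le1/\eta$. Proposition 5 finishes the proof. ∎

**Corollary 15.**

(i) *If $\dim X\ge2$, then $\rho_X(n,\varepsilon)\gtrsim n^{-1/2}+\varepsilon^{1/3}$. The reverse inequality holds in Hilbert spaces and, with a constant depending also on $p$, in $L_p$ for every $1<p<\infty$.*

(ii) *If $X$ is not uniformly non-square, then $\rho_X(n,\varepsilon)\asymp1/\ln M$. This includes $\ell_\infty^2$ and every non-reflexive Banach space.*

(iii) *For every $q>2$ there is a $q$-convex plane with $\rho_X(n,\varepsilon)\asymp n^{-1/q}+\varepsilon^{1/(q+1)}$, the constants depending also on $q$.*

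(iv) *A Banach space has an equivalent norm with $\rho(n,0)=o(1/\ln n)$ if and only if it is superreflexive. It then has an equivalent norm for which $\rho(n,0)$ decays polynomially.*

*Proof.* Note that $\rho_X\ge\rho_Y$ for every subspace $Y$. If a plane $Y$ satisfies $V_Y(t)\lesssim t^{-1/q}$, then Theorem 14 gives, with constants depending also on $q$,
$$\rho_Y(n,\varepsilon)\gtrsim\min_{\eta\ge1/n}\big(\eta^{1/q}+\varepsilon/\eta\big)\gtrsim n^{-1/q}+\varepsilon^{1/(q+1)}. \tag{7}$$
Also, a functional norming $x+y$ shows that the shorter arc between unit vectors $x,y$ has sag at most $2-\|x+y\|$.

(i) Use (F4) and (7) for the lower bound. For the upper bound use Theorem 11 and (F1), applied to the dual space when $p>2$.

(ii) There are unit vectors with $\|x\pm y\|\ge2-1/n$. They span a plane $Y$ with $V_Y(1/n)\le4$, so $L_Y(\eta)\le4\ln(1/\eta)$ for $\eta\ge1/n$. If $\eta\ge1/M$, then $1/L_Y(\eta)\ge1/(4\ln M)$. If $1/n\le\eta<1/M$, then $\varepsilon/\eta>1$. Hence $\Phi_Y\gtrsim1/\ln M$, and Theorems 10 and 14 apply. The last sentence uses (F2).

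(iii) Let $E_{j,k}\subset\mathbb R^2$ be the line through $0$ at angle $k\pi/2^j$, which we call a line of level $j$. Using Euclidean distances, define the norm
$$\|x\|=\sum_{j\ge1}2^{-j(q-1)}\sum_{k=0}^{2^j-1}\operatorname{dist}(x,E_{j,k}).$$
The series converges because $q>2$. For unit vectors $x,y$,
$$2-\|x+y\|=2\sum_{E_{j,k}\text{ separates }x,y}2^{-j(q-1)}\min\{\operatorname{dist}(x,E_{j,k}),\operatorname{dist}(y,E_{j,k})\}.$$
If the angle between $x$ and $y$ is $h$, its middle third contains a ray of some level $j$ with $2^{-j}\asymp h$. Thus $2-\|x+y\|\gtrsim h^q\gtrsim\|x-y\|^q$, and the norm is $q$-convex.

If $x,y$ lie on consecutive rays of level $m$, then
$$2-\|x+y\|\lesssim\sum_{j>m}2^{-j(q-1)}\,2^{j-m}\,2^{-m}\lesssim2^{-mq}.$$
There are $2^{m+1}$ such rays, so $V_X(t)\lesssim t^{-1/q}$. Now combine (7) with Theorem 11.

(iv) This follows from (ii), (F2) and Theorem 11. ∎

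### 4.4 Directionally nonexpansive maps

A self-map $T$ of a convex set is *directionally nonexpansive* [9] if $\|Tx-Ty\|\le\|x-y\|$ whenever $y\in[x,Tx]$. The slow orbits constructed so far depend on $n$. We now give one iteration that is slow at all times.

**Theorem 16.** *For every $\delta>0$ there are a box $C\subset\ell_\infty^4$, a piecewise affine, $(1+\delta)$-Lipschitz, directionally nonexpansive map $T:C\to C$, and a point $x_0\in C$, such that the iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ satisfies*
$$\|Tx_n-x_n\|\asymp1/\ln n\qquad(n\ge2).$$
*The point $x_0$ and the constants depend only on $a$ and $\delta$.*

*Proof.* It suffices to find one map, with some Lipschitz constant, that works for every $a$. Indeed, for small $\lambda>0$ the map $(1-\lambda)\mathrm{Id}+\lambda T$ is $(1+\delta)$-Lipschitz and directionally nonexpansive, and its iteration is that of $T$ with parameters $\lambda\alpha_n$.

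*Step 1: the map.* In $\ell_\infty^2$, let $R(p,q)=(-q,p)$, and let $P_h$ be coordinatewise truncation to $[-h,h]$. Note that $P_h$ commutes with $R$, and that
$$\|P_hu-P_{h'}u'\|\le\max\{\|u-u'\|,|h-h'|\}.$$
Give $\mathbb R^2\times\mathbb R^2$ the norm $\max\{\|z\|,\|w\|/3\}$, which makes it isometric to $\ell_\infty^4$. On $C=[-1,1]^2\times[-1,1]^2$ define
$$T(z,w)=\big(w,G(z,w)\big),\qquad G(z,w)=P_1\big(w+P_{\|w-z\|}Rw\big).$$
This is a Lipschitz, piecewise affine self-map of $C$.

Let $x=(z,w)$ and $d=\|w-z\|$. Then $\|G(x)-w\|\le d$, so $\|Tx-x\|=d$. For $x'=(z',w')=x+t(Tx-x)$ with $t\in[0,1]$, we have $\|z'-z\|=td$ and $\|w'-w\|\le td$. Hence $\big|\|w'-z'\|-d\big|\le2td$ and $\|G(x')-G(x)\|\le3td$. Therefore $\|Tx'-Tx\|\le td=\|x'-x\|$, as required.

The iterates $x_n=(z_n,w_n)$ form a bounded $0$-orbit in $\ell_\infty^2$, with $d_n=\|Tx_n-x_n\|$. So $(d_n)$ is nonincreasing, and $d_n\lesssim1/\ln n$ by Theorem 10.

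Put $\beta=1-1/a$. Choose $j_0\ge3$ with $\beta^{1-j}\ge5j(j+1)(j+2)$ for all $j\ge j_0$. We start at
$$w_0=(1,0),\qquad z_0=(1,-d_0),\qquad d_0=1/(5j_0).$$

*Step 2: $\|w_n\|\ge2/5$ for all $n$.* Let $\phi_h(p)=\max_{|s|\le1}(sp-hs^2/2)$ and $H_h(p,q)=\phi_h(p)+\phi_h(q)$. The function $\phi_h$ is convex, nonnegative and nonincreasing in $h$, with $|p|-h/2\le\phi_h(p)\le|p|$. For $h>0$ we have $\nabla H_h=P_h/h$.

We show by induction that $H_{d_n}(w_n)\ge1-3d_0$. This holds for $n=0$. If $d_n=0$ the iteration is stationary, so assume $d_n>0$.

If the truncation $P_1$ is inactive at step $n$, then $w_{n+1}-w_n=\alpha_nRP_{d_n}w_n$ is orthogonal to $\nabla H_{d_n}(w_n)$. By convexity,
$$H_{d_{n+1}}(w_{n+1})\ge H_{d_n}(w_{n+1})\ge H_{d_n}(w_n).$$
If it is active, then $\|w_n\|\ge1-d_0$. Hence $\|w_{n+1}\|\ge1-2d_0$, which again gives the bound. Finally, $2\|w_n\|\ge H_{d_n}(w_n)\ge1-3d_0\ge4/5$.

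*Step 3: if $j\ge1$ and $d_k\le1/(5j)$, then $\ell_i\le\beta^j$ for all $i\ge k+j$.* Since $(d_n)$ is nonincreasing, it suffices to treat $i=k+j$. For $k\le i\le k+j$ we have $\|w_i-w_k\|\le1/5$ and $d_i\le1/5$. Write $w_i=(p_i,q_i)$. By Step 2, after applying a power of $R$, we may assume that $p_k\ge2/5$.

- If $q_k\le3/5$, then $p_i\ge d_i$ and $q_i\le1-d_i$. So $q_{i+1}-q_i=\alpha_id_i$.
- If $q_k>3/5$, then $q_i\ge d_i$ and $p_i\ge0$. So $p_{i+1}-p_i=-\alpha_id_i$.

In either case one norm-one functional $f$ gives equality in (1) for all these $i$. With $\psi_i=d_i-f(v_i)\ge0$, this reads
$$\psi_{i+1}+\ell_i=\beta_i\psi_i.$$
Thus $\ell_{k+j}\le\psi_{k+j}\le\beta^j\psi_k\le\beta^j$. For $k=0$ and $j=j_0$, the functional is the second coordinate and $\psi_0=0$. So we also have $\ell_i=0$ for $i\le j_0$.

*Step 4: the lower bound.* For $j\ge j_0$, let $n_j$ be the first index with $d_{n_j}\le1/(5j)$. We show by induction that
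$$\ell_i\le\beta^{j-1}\quad\text{for all }i\ge\max\{n_j-1,0\}.$$
For $j=j_0$ this follows from Step 3. Assume it for $j$. At the index $\max\{n_j-1,0\}$ the residual is at least $1/(5j)$, so
$$\frac1{5j}-\frac1{5(j+1)}\le(n_{j+1}-n_j+1)\beta^{j-1}. \tag{8}$$
By the choice of $j_0$, this gives $n_{j+1}-1\ge n_j+j$. Step 3, with $k=n_j$, then gives the assertion for $j+1$.

By (8), $n_{j+1}+1\ge\beta^{1-j}/(5j(j+1))$. Hence $n_j\le n<n_{j+1}$ implies $j\lesssim\ln n$, and so $d_n>1/(5(j+1))\gtrsim1/\ln n$. ∎

## 5 Final considerations

No approximation of $\limsup\|w_n-z_n\|$ occurs in our proofs. The inequality $d_{i+1}\le d_i+\varepsilon$ carries a large residual backwards over a long interval, and the contradiction is found inside that interval. This is why the bounds hold at every sufficiently late index.

The modulus of convexity alone does not determine the rate. For $p>2$, both $L_p$ and the plane of Corollary 15(iii) with $q=p$ are $p$-convex, and neither is $q'$-convex for any $q'<p$. Their rates are nevertheless $n^{-1/2}$ and $n^{-1/p}$.

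The quarter-turn in Theorem 14 is used only to ensure that every turn covers a fixed proportion of the Funk length of the circle. For other planes we have proved only the lower bound in that theorem.

Our lower bounds concern Suzuki's hypotheses. A particular iteration such as (mPPA) has more structure and may converge faster. However, in a space such as $\ell_\infty^2$ or $L_1$, any proof of a polynomial rate must use information beyond those hypotheses.
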